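\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1_H}

\title{A short proof of the risk comparison behind\\ forecast collapse under squared loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Andreoletti compares two forecasts of a trajectory of length $H$ whose conditional mean is flat. He states that the nearest-neighbor forecast has risk at least $2H\sigma^2$, whereas a one-parameter least-squares forecast has risk $H\sigma^2+O(H\sigma^2/n)$. We obtain this comparison from the Pythagorean identity and one telescoping inequality. The argument needs no concentration inequality, dispenses with two of the five regularity assumptions, and gives explicit constants.

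The original proof of the nearest-neighbor bound uses two properties of the selected noise that do not follow from the printed hypotheses. We state them as a hypothesis, and show by examples that the result is false if they are omitted.

\section{Introduction}

When prices form a martingale, the best forecast under squared loss repeats the last observed value. A flexible model then has no signal to learn, and any training noise it reproduces is added to its error. Andreoletti \cite{And} proposes this mechanism to explain the poor performance of Transformers on financial series. His main result \cite[Proposition~2]{And} compares a nearest-neighbor interpolator with a linear forecast having one fitted coefficient $\hat a$.

Most of his proof is devoted to the estimate $\E(\hat a-1)^2=O(\sigma^2/n)$ for dependent data. It starts from an exponential inequality for self-normalized martingales, attributed to \cite{BT}, and integrates the resulting tail bound.\footnote{This step needs repair. The inequality is applied at random thresholds, and in the form quoted, with the predictable variation alone, it would give Gaussian tails to every symmetric variable of finite variance.} It then applies the Azuma--Hoeffding inequality to a second martingale, and splits an inverse moment into a typical and a rare part. We know of no other proof of the proposition. Here the whole chain is replaced by the expansion of one square.

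The tools are classical. The factor two for nearest-neighbor regression goes back to Cover \cite{Cover}; see also Stone \cite{Stone}. Our treatment of that half is the orthogonality argument of \cite{And} in compact form. The telescoping inequality comes from the usual proof of the strong law for square-integrable martingales \cite[Chapter~12]{Williams}, and related recursions are standard in stochastic regression \cite{LW}. Adding a constant to the normalizer is a familiar device for self-normalized processes \cite{PKL}. For the risk of adaptively sampled means, see \cite{SRR}. In that setting, a close analogue of our bound \eqref{eq:key} is proved in \cite[Appendix~A]{LHB} by a maximal inequality on dyadic blocks. Our contribution is to show that second moments suffice for the comparison, and to correct its hypotheses.

\subsection*{Notations and hypotheses}

Fix $L,H\ge1$ and let $\one=(1,\dots,1)\in\mathbb R^H$. The sample $\mathcal D_n$ consists of past windows $U_i\in\mathbb R^L$ and future trajectories $Y_i\in\mathbb R^H$, $1\le i\le n$, written $\mathbf X^{(L)}_{t_i}$ and $\mathbf Y^{(H)}_{t_i}$ in \cite{And}. As in that paper, the test pair $(U,Y)$ is independent of $\mathcal D_n$, and a predictor $\hat f$ built from $\mathcal D_n$ is judged by
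\[
R(\hat f):=\E\|Y-\hat f(U)\|^2 .
\]
Let $x(u)$ be the last coordinate of $u$, and put $x=x(U)$, $x_i=x(U_i)$. The model is
\begin{equation}\label{eq:model}
Y=x\one+\varepsilon,\qquad \E[\varepsilon\mid U]=0,\qquad \E\|\varepsilon\|^2=H\sigma^2<\infty,
\end{equation}
and likewise for each training pair, with noise $\varepsilon_i$. The training pairs need not be independent or identically distributed. We take $m_2:=\E x^2<\infty$ and $\sigma>0$. Both are implicit in \cite{And}, where the target lies in $L^2$ and the final inequality is strict.

\paragraph{The linear predictor.}
Least squares over the functions $u\mapsto a\,x(u)\one$ gives $\hat f^\ell_n(u)=\hat a\,x(u)\one$, where
\[
\hat a-1=\frac{M_n}{V_n},\qquad M_k:=\sum_{i=1}^k x_i\xi_i,\qquad V_k:=\sum_{i=1}^k x_i^2,\qquad \xi_i:=\frac{\langle\varepsilon_i,\one\rangle}{H}.
\]
The assumptions of \cite[Appendix~A.2]{And} concern a filtration $(\mathcal F_i)$ for which $x_i$ is $\mathcal F_{i-1}$-measurable and $\xi_i$ is $\mathcal F_i$-measurable. They require, for all $i$:
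\begin{itemize}
\item[(A1)] $\E[\xi_i\mid\mathcal F_{i-1}]=0$;
\item[(A2)] $\E[\xi_i^2\mid\mathcal F_{i-1}]\le\sigma^2$;
\item[(A3)] $\xi_i$ is symmetric given $\mathcal F_{i-1}$;
\item[(A4)] $\PP(|x_i|\ge b\mid\mathcal F_{i-1})\ge p$, for constants $b>0$ and $p\in(0,1)$;
\item[(A5)] $\sup_n\E[n/V_n;\,V_n<cn]<\infty$, for a constant $c>0$.
\end{itemize}
Our main proof uses neither (A3) nor (A5).

\paragraph{The interpolating predictor.}
Let $i^\star(u)$ minimize $\|u-U_i\|$, ties being broken by a fixed rule that depends only on the inputs, and set $\hat f_n(u)=Y_{i^\star(u)}$. A subscript $\star$ stands for the index $i^\star(U)$. The selection hypothesis is
\begin{itemize}
\item[(S)] $\E[\varepsilon_\star\mid U,U_\star]=0$ \ and \ $\E\|\varepsilon_\star\|^2\ge H\sigma^2$.
\end{itemize}
Both parts are used in the proof of \cite[Proposition~2]{And}, the second with equality, although the statement lists neither. They hold whenever
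\[
\E[\varepsilon_i\mid U_1,\dots,U_n]=0,\qquad \E[\|\varepsilon_i\|^2\mid U_1,\dots,U_n]=H\sigma^2\qquad(1\le i\le n),
\]
because conditioning on $U,U_1,\dots,U_n$ fixes $i^\star(U)$. This covers, for instance, independent pairs with constant conditional variance.

\subsection*{Main results and organization of the paper}

Sections~\ref{sec:flat} and~\ref{sec:main} contain the entire proof. The linear bound is obtained under fewer assumptions than in \cite{And}. The nearest-neighbor bound and the final comparison are obtained under (S), hence in every case to which the original argument applies.

We do not prove these last two claims from (A1)--(A5) alone, because in that generality both are false. Section~\ref{sec:ex} gives counterexamples.

The Appendix contains two complements that the main proof does not use. The first weakens (A4). The second shows that for i.i.d.\ data the final comparison holds without (S).

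\section{Excess risk over the flat forecast}\label{sec:flat}

We start from the Pythagorean identity.

\begin{proposition}\label{prop:pyth}
Let $\eta$ be a square-integrable random vector with $\E[\eta\mid\mathcal A]=0$, and let $Z$ be $\mathcal A$-measurable. Then $\E\|\eta+Z\|^2=\E\|\eta\|^2+\E\|Z\|^2$.
\end{proposition}

\begin{proof}
If $Z\in L^2$, conditioning on $\mathcal A$ gives $\E\langle\eta,Z\rangle=0$. Otherwise both sides are infinite.
\end{proof}

\begin{corollary}\label{cor:excess}
Every predictor $\hat f$ built from $\mathcal D_n$ satisfies
\[
R(\hat f)=H\sigma^2+\E\|\hat f(U)-x\one\|^2 .
\]
\end{corollary}

\begin{proof}
By independence, $\E[\varepsilon\mid U,\mathcal D_n]=0$. Take $\eta=\varepsilon$ and $Z=x\one-\hat f(U)$.
\end{proof}

\section{Prediction error of the two forecasts}\label{sec:main}

It remains to measure how far each predictor is from the flat forecast $x\one$.

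\begin{proposition}\label{prop:main}
In the model \eqref{eq:model}, for every $n\ge1$:
\begin{itemize}
\item[(i)] under (S), \ $R(\hat f_n)\ge 2H\sigma^2$;
\item[(ii)] under (A1), (A2) and (A4),
\[
H\sigma^2\le R(\hat f_n^\ell)\le H\sigma^2+\frac{4m_2}{b^2}\,\frac{H\sigma^2}{n}.
\]
\end{itemize}
When both apply, $R(\hat f_n)>R(\hat f_n^\ell)$ as soon as $n>4m_2/b^2$.
\end{proposition}

\begin{proof}
\textit{Interpolating predictor.}
We have $\hat f_n(U)-x\one=\varepsilon_\star+(x_\star-x)\one$. By (S) and Proposition~\ref{prop:pyth}, its second moment is at least $\E\|\varepsilon_\star\|^2\ge H\sigma^2$. Corollary~\ref{cor:excess} gives (i).

\medskip\noindent\textit{Linear predictor.}
For $\lambda>0$ put
\[
W_k:=\lambda+V_k,\qquad Q_k:=\frac{M_k^2}{W_k^2}+\frac{\sigma^2}{W_k}.
\]
The variables $M_{k-1}$, $x_k$ and $W_k$ are $\mathcal F_{k-1}$-measurable. Expanding $M_k^2=(M_{k-1}+x_k\xi_k)^2$ and using (A1) and (A2), we get
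\begin{equation}\label{eq:step}
\E[Q_k\mid\mathcal F_{k-1}]\le\frac{M_{k-1}^2}{W_k^2}+\sigma^2\Big(\frac{x_k^2}{W_k^2}+\frac1{W_k}\Big)\le Q_{k-1}.
\end{equation}
The last inequality holds because $W_k\ge W_{k-1}$ and
\[
\frac{x_k^2}{W_k^2}\le\frac{W_k-W_{k-1}}{W_{k-1}W_k}=\frac1{W_{k-1}}-\frac1{W_k}.
\]
Hence $\E Q_n\le Q_0=\sigma^2/\lambda$. On $\{V_n\ge\lambda\}$ we have $W_n\le2V_n$, so $(\hat a-1)^2\le4Q_n$. Therefore
\begin{equation}\label{eq:key}
\E\big[(\hat a-1)^2;\,V_n\ge\lambda\big]\le\frac{4\sigma^2}{\lambda}.
\end{equation}

Since $x_i$ is $\mathcal F_{i-1}$-measurable, the conditional probability in (A4) is the indicator of $\{|x_i|\ge b\}$. Being positive, it equals $1$. Thus $V_n\ge nb^2$ almost surely, and \eqref{eq:key} with $\lambda=nb^2$ gives $\E(\hat a-1)^2\le4\sigma^2/(nb^2)$. Finally, Corollary~\ref{cor:excess} and the independence of $\hat a$ and $x$ yield
\[
R(\hat f_n^\ell)=H\sigma^2+Hm_2\,\E(\hat a-1)^2 .
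\]
This proves (ii). Its upper bound is less than $2H\sigma^2$ when $n>4m_2/b^2$.
\end{proof}

If the training pairs have the same law as the test pair, as the proof in \cite{And} supposes, even \eqref{eq:step} can be skipped. The increments of $M$ are then orthogonal with second moments at most $\sigma^2m_2$, so
\[
\E(\hat a-1)^2\le\frac{\E M_n^2}{(nb^2)^2}\le\frac{\sigma^2m_2}{nb^4}.
\]
The telescoping step is there to cover, as \cite[Appendix~A.2]{And} does, regressors with no common law and no moment bound.

\section{Counterexamples: the role of the selection hypothesis}\label{sec:ex}

Each example below satisfies \eqref{eq:model} and (A1)--(A5), with $\mathcal F_i$ generated by $U_1,\dots,U_{i+1}$ and $\varepsilon_1,\dots,\varepsilon_i$. In each, $|x_i|\ge1/2$, which gives (A4) and (A5). Ties go to the smallest index, and risks are computed from Corollary~\ref{cor:excess}.

\subsection*{Independent sessions}

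Let $L=1$ and $H=3$. Let $B$ be Bernoulli with parameter $1/3$, let $\eta$ be an independent fair sign, and set
\[
U=1+B/4,\qquad \varepsilon=(0,0,B\eta).
\]
The training pairs are independent copies of $(U,Y)$, and each is a martingale path. Here $\sigma=1/3$ and $|\xi_i|\le\sigma$. Put
\[
\alpha:=\PP(B=1,B_\star=0)=\tfrac13\big(\tfrac23\big)^n,\qquad
\beta:=\PP(B=0,B_\star=1)=\tfrac23\big(\tfrac13\big)^n .
\]
For every $n\ge2$ we have $\beta\le\alpha/2$, and so
\[
R(\hat f_n)=\tfrac13+\tfrac3{16}(\alpha+\beta)+\big(\tfrac13-\alpha+\beta\big)
=2H\sigma^2-\frac{13\alpha-19\beta}{16}<2H\sigma^2 .
\]

\subsection*{A single martingale with constant volatility}

Let $L=H=1$ and $X_0=1/2$. The first two increments are independent and uniform on $\{0,\pm1,\pm2\}$. The event $A=\{|X_1-X_0|=1,\ X_2=X_1\}$ has probability $2/25$. Off $A$, later increments are drawn independently from the same law. On $A$, they are drawn independently from $\{0,2,-2\}$ with probabilities $\frac12,\frac14,\frac14$. All increments are conditionally symmetric with conditional variance $\sigma^2=2$. Train on the pairs $(X_i,X_{i+1})$, $1\le i\le n$, and test on an independent copy of $(X_0,X_1)$.

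Let $\tau=\inf\{i\ge1:X_i=X_0\}$. On $A$, the difference $X_i-X_0$ is odd for all $i\ge1$, so $\tau=\infty$, $i^\star(U)=1$ and $|\hat f_n(U)-x|=1$. Off $A$, recurrence gives $\tau<\infty$ almost surely, and $\hat f_n(U)-x=X_{\tau+1}-X_\tau$ for $n\ge\tau$. Since $\tau$ is a stopping time and $|\hat f_n(U)-x|\le4$, dominated convergence gives
\[
R(\hat f_n)\longrightarrow 2+\PP(A)+2\,\PP(A^c)=2H\sigma^2-\tfrac2{25}.
\]

\subsection*{A dependent sample that reverses the comparison}

In the last example all pairs have the law of the test pair, but later inputs crowd around the noisy ones, which are then rarely selected. That adaptive sampling can distort nearest-neighbor rules is known in active learning \cite{GT}.

Let $L=3$ and $H=1$. Let the $\varepsilon_i$ be i.i.d.\ with values $0,1,-1$ and probabilities $\frac12,\frac14,\frac14$. Put $U_i=(\cos2\pi\theta_i,\sin2\pi\theta_i,1)$, where $\theta_1$ is uniform on $\mathbb R/\mathbb Z$ and independent of the noise. Each point $\theta_j$ has two sides. The \emph{gap} of a side is the arc length to the next sample point in that direction, and the side is \emph{noisy} if $\varepsilon_j\ne0$.

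Given the first $i-1$ points, choose a noisy side with the largest gap $g$, preferring the smallest index and then the clockwise side. Place $\theta_i$ on that side at distance $2^{-i}g$. If there is no noisy side yet, put $\theta_i=\theta_1+2^{-i}$. Since $\theta_i-\theta_1$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$, each $\theta_i$ is uniform and independent of $\varepsilon_i$. The pairs therefore have a common law, from which we draw the test pair.

Let $m=\lfloor n/8\rfloor\ge1$, and call a noisy side \emph{long} if its gap exceeds $2^{-m}$. After step $m$ there are at most $2m$ long sides, and a noisy side exists with probability $1-2^{-m}$. Assume that one does, and consider a step $i>m$. If there is no long side, none is created. Otherwise the chosen side stops being long, and the new point brings at most one long side, and none if $\varepsilon_i=0$.

So no long side remains at time $n$ if at least $2m$ of $\varepsilon_{m+1},\dots,\varepsilon_{8m}$ vanish. In that case, the test angles with a noisy nearest neighbor have measure at most $n2^{-m}$. Hence
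\[
R(\hat f_n)-\sigma^2=\PP(\varepsilon_\star\ne0)\le(n+1)2^{-m}+\PP\big(\mathrm{Bin}(7m,\tfrac12)<2m\big),
\]
which is exponentially small in $n$. On the other hand, $x_i=1$ gives $R(\hat f^\ell_n)=\sigma^2+\sigma^2/n$. For all large $n$, the interpolator is strictly better.

\section{Conclusion}

The comparison in \cite{And} rests on second moments alone. Orthogonality reduces each risk to a distance from the flat forecast, and one telescoping inequality bounds that distance for least squares. The linear bound tolerates any dependence compatible with (A1), (A2) and (A4). The factor two for the interpolator also requires control of the noise that the nearest-neighbor rule selects.

\section*{Appendix}

\subsection*{A.1 A weaker small-ball condition}

As printed, (A4) forces $|x_i|\ge b$. One may prefer to condition only on $\mathcal P_{i-1}:=\sigma(x_j,\xi_j:j<i)$, which allows small regressors. Inequality \eqref{eq:step} handles this version too.

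\begin{proposition}
Assume (A1), (A2), $\PP(|x_i|\ge b\mid\mathcal P_{i-1})\ge p$ for all $i$, and $K:=\E x_1^{-2}<\infty$, which follows from (A5) at $n=1$. Then
\[
\E(\hat a-1)^2\le\frac{8\sigma^2}{npb^2}+4K\sigma^2(2/e)^{np/2}=O(\sigma^2/n).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:key}, the first term bounds the contribution of $\{V_n\ge npb^2/2\}$. Now define $Q_k$, $k\ge1$, with $\lambda=0$. Then $(\hat a-1)^2\le Q_n$, $\E Q_1\le2K\sigma^2$, and \eqref{eq:step} holds for $k\ge2$. Let $N_k=\#\{2\le i\le k:|x_i|\ge b\}$. Conditioning first on $\mathcal F_{k-1}$ and then on $\mathcal P_{k-1}$ gives
\[
\E[2^{-N_k}Q_k]\le\E[2^{-N_k}Q_{k-1}]\le(1-p/2)\,\E[2^{-N_{k-1}}Q_{k-1}].
\]
On $\{V_n<npb^2/2\}$ we have $N_n<np/2$. This event therefore contributes at most $2^{np/2}e^{-(n-1)p/2}\,\E Q_1\le4K\sigma^2(2/e)^{np/2}$.
\end{proof}

\subsection*{A.2 Independent data without the selection hypothesis}

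The first example shows that Proposition~\ref{prop:main}(i) can fail for i.i.d.\ data at every $n\ge2$ when (S) is dropped. It survives in the limit. This fact is classical in substance \cite{Cover,Stone}; for the link with Lebesgue points, see \cite{CC}.

We use the Lebesgue--Besicovitch theorem \cite[Section~1.7]{EG}: if $\mu$ is a Borel probability on $\mathbb R^L$ and $v\in L^1(\mu)$, then for $\mu$-almost every $u$, the $\mu$-average of $v$ over the closed ball of center $u$ and radius $r$ tends to $v(u)$ as $r\to0$.

\begin{proposition}
Let the training pairs be independent copies of $(U,Y)$, with ties going to the smallest index. Then $\liminf_nR(\hat f_n)\ge2H\sigma^2$. Under (A1), (A2) and (A4), it follows that $R(\hat f_n)>R(\hat f_n^\ell)$ for all large $n$.
\end{proposition}

\begin{proof}
Let $\mu$ be the law of $U$ and $v(u)=\E[\|\varepsilon\|^2\mid U=u]$. Conditioning on all the inputs in Corollary~\ref{cor:excess} gives $R(\hat f_n)\ge H\sigma^2+\E v(U_\star)$. By Fatou's lemma, it suffices to show that $\liminf_n\E v(U_{i^\star(u)})\ge v(u)$ at each $u$ in the support of $\mu$ where the averages converge to $v(u)$.

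Fix $0\le\gamma<v(u)$; if $v(u)=0$ there is nothing to prove. Choose $r>0$ such that $\int_Bv\,d\mu\ge\gamma\mu(B)$ for all closed balls $B$ of center $u$ and radius in $(0,r]$. By monotone limits, this also holds for the corresponding open balls and for $\{u\}$. The law of $U_{i^\star(u)}$ has $\mu$-density $z\mapsto w_n(\|z-u\|)$, where
\[
w_n(\rho)=\sum_{i=1}^n\PP(\|U-u\|>\rho)^{i-1}\,\PP(\|U-u\|\ge\rho)^{n-i}
\]
is nonincreasing. For $s\ge w_n(r)$, the set $B_s=\{z:w_n(\|z-u\|)>s\}$ is thus empty or one of the sets just described. Hence
\[
\E v(U_{i^\star(u)})=\int_0^\infty\!\!\int_{B_s}v\,d\mu\,ds\ge\gamma\int_{w_n(r)}^\infty\mu(B_s)\,ds\ge\gamma\,(1-w_n(r)).
\]
Since $u$ is in the support of $\mu$, we have $w_n(r)\le n\,\PP(\|U-u\|\ge r)^{n-1}\to0$. Letting $\gamma\uparrow v(u)$ proves the first claim. The second follows from Proposition~\ref{prop:main}(ii).
\end{proof}

\end{document}
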